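# TIGHT QUANTUM QUERY BOUNDS FOR MULTI-GIBBS SAMPLING AROUND EVERY INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Gibbs sampling asks for $k$ independent samples from $p_i\propto e^{u_i}$, given an amplitude-encoding of $u\in[0,\beta]^n$. We determine its quantum query complexity around every input, up to logarithmic factors. We give an explicit quantity $\mathsf C_k(u)$ and one algorithm that makes $\widetilde O(\mathsf C_k(u))$ expected queries on every $u$. Conversely, any sampler with small constant joint error on all inputs needs $\widetilde\Omega(\mathsf C_k(u))$ queries on some input obtained by permuting $u$ and moving each entry by at most 2.

Under the promise $\|u\|_1\le\omega\beta$ with $1\le\omega\le n$, the worst-case complexity is $\widetilde\Theta(\sqrt{\beta k(n+\omega\beta)})$, provided that $\beta\ge2\ln(en)$ and $\min\{k,n\}\le\omega\beta$. Hence the $\widetilde O(\beta^{3/4}\sqrt{nk})$ sampler recently proposed for linear programming cannot exist in general. At $\omega=1$ and $k\le\beta\le n$, the optimal exponent of $\beta$ is $1/2$.

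## 1 INTRODUCTION

Gibbs sampling is the main cost of quantum multiplicative-weight solvers for linear programs and zero-sum games. In each iteration, such a solver holds a weight vector $z\ge0$ and needs samples from the distribution proportional to $e^{u_i}$, where $u=\mathbf Az$. It cannot read $u_i$ cheaply. It can only run a circuit that accepts with probability $u_i/\beta$, where $\beta\ge\|z\|_1$ acts as an inverse temperature. This circuit is called an amplitude-encoding of $u$.

In van Apeldoorn & Gilyén (2019), the authors obtained one sample with $\widetilde O(\beta\sqrt n)$ queries. In Hamoudi (2022), the author showed that $k\le n$ samples cost $\Theta(\sqrt{nk})$ queries when the weights can be read exactly. In Gao et al. (2023), the two ideas were combined into an $\widetilde O(\beta\sqrt{nk})$ sampler for $k\le n$. In Bouland et al. (2023), the authors gave a dynamic sampler and asked whether the degree-$\widetilde O(\sqrt\beta)$ approximation of the exponential could make it faster.

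The paper *Quantum Speedups in Linear Programming via Sublinear Multi-Gibbs Sampling* (henceforth SMG) takes this route. It claims a sampler with $\widetilde O(\beta^{3/4}\sqrt{nk})$ queries, and derives from it a faster linear programming solver.

The lower bounds we know of that involve $\beta$ concern a single sample. In Wang & Zhang (2023), the authors proved $\Omega(\beta)$. In Arihara & Murao (2026), the authors proved $\widetilde\Omega(\beta\sqrt n)$ for $\beta\ge\log n$. Neither bound limits the savings from drawing many samples together. Input-dependent bounds are known for the related task of finding the largest entry (Wang et al., 2021).

This work determines which inputs allow a sublinear dependence on $\beta$, and how large the saving can be.

### 1.1 OUR RESULT

Throughout, $n\ge2$ and $\beta\ge2$. For the analysis, sort $u_1\ge\dots\ge u_n$ and put

$$Z=\sum_i e^{u_i},\qquad p_i=\frac{e^{u_i}}Z,\qquad t_i=\frac{\sqrt{(1+u_1)(1+\beta-u_i)}}{1+u_1-u_i}.$$

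The number $t_i$ is the cost of comparing $u_i$ with the maximum, to accuracy 1. With $q_i=\min\{1,kp_i\}$ and $\alpha=\min\{1,ke^\beta/Z\}$, define

$$T=\sum_{i\ge2}t_i^2,\qquad D=\alpha+\sum_{i\ge2}q_i^2,\qquad H=\sum_{i\ge2}t_i\min\{kp_i,\sqrt{kp_i}\},$$

$$\boxed{\ \mathsf C_k(u)=\sqrt{TD}+H.\ }$$

The formula charges for three tasks. The term $\alpha$ pays for ruling out hidden large entries. The terms $q_i^2$ pay for locating the entries that get sampled. The term $H$ pays for getting their frequencies right.

**Theorem 1.1** (Informal version of Theorems 3.2 and 4.1). *There is a quantum algorithm that, for every $k$ and every $u\in[0,\beta]^n$, outputs $k$ Gibbs samples with joint total variation error $\varepsilon$, using $\widetilde O(\mathsf C_k(u))$ expected queries.*

*Conversely, fix $u$. Any algorithm with sufficiently small constant error on all inputs uses $\widetilde\Omega(\mathsf C_k(u))$ expected queries on some input within $\ell_\infty$-distance 2 of a permutation of $u$.*

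The value of $\mathsf C_k$ changes by only a constant factor on this neighborhood. So the algorithm, which knows nothing about $u$, is minimax optimal on every such neighborhood, up to logarithmic factors.

**Theorem 1.2** (Informal version of Corollary 4.2). *Suppose $\mathrm{diag}(u)/\beta$ has trace at most $\omega\in[1,n]$. Then $\widetilde O(\sqrt{\beta k(n+\omega\beta)})$ queries suffice. This is optimal up to logarithmic factors if $\beta\ge2\ln(en)$ and $\min\{k,n\}\le\omega\beta$.*

For $\beta\ge2\ln(en)$, this settles how far the sampler of SMG can be improved.

- With no promise, the complexity is $\widetilde\Theta(\beta\sqrt{nk})$. Thus Theorem 3.2 of SMG is false; Section 4.3 locates the error.
- If the average entry is promised to be at most $\bar u\in[1,\beta]$, with $n\bar u\ge\beta$, the complexity is $\widetilde\Theta(\sqrt{\beta\bar unk})$. The exponent $3/4$ is attainable exactly when $\bar u=\widetilde O(\sqrt\beta)$.
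- At trace one with $n\ge\beta$, the bound improves to $\widetilde O(\sqrt{\beta nk})$, which is optimal for $k\le\beta$.

Our upper bounds count queries, and we do not optimize the number of other gates. We prove no lower bound for linear programming itself.

Table 1: Query bounds for Gibbs sampling

| Approach | Access | Range | Queries |
|---|---|---|---|
| van Apeldoorn & Gilyén (2019) | Entries | $k=1$ | $\widetilde O(\beta\sqrt n)$ |
| Hamoudi (2022) | Exact weights | $k\le n$ | $\Theta(\sqrt{nk})$ |
| Gao et al. (2023) | Amplitudes | $k\le n$ | $\widetilde O(\beta\sqrt{nk})$ |
| SMG (claimed) | Amplitudes | $\sqrt\beta\lesssim k\lesssim n\sqrt\beta$ | $\widetilde O(\beta^{3/4}\sqrt{nk})$ |
| Arihara & Murao (2026) | Block-encoding | $k=1$, $\beta\ge\log n$ | $\widetilde\Omega(\beta\sqrt n)$ |
| Our result | Amplitudes | All $k$, around every $u$ | $\widetilde\Theta(\mathsf C_k(u))$ |

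### 1.2 MAIN TECHNIQUES

Earlier multi-samplers first find the largest entries and then run rejection sampling. This spends the same effort on every index, and at least one query on every sample. We avoid both costs.

**Sampling as search on random subsets.** We generate an independent Poisson count for each index, in the spirit of Maddison et al. (2014). Drawing the Poisson processes first gives each index a known threshold, and an index can be sampled only if its entry exceeds that threshold. We group the indices by threshold and search each group separately.

The search uses variable-time amplitude amplification (Ambainis, 2012), in the nested form of Ambainis et al. (2023). It adapts the threshold search of Wang et al. (2021), as does our pre-processing.

**Counts at square-root cost.** An index that should appear $K$ times needs only about $\sqrt K$ uses of an accept/reject circuit. This is the superreplication of phase gates (Dür et al., 2015; Chiribella et al., 2015), applied to the Grover iterate. The same tool speeds up the classical Poisson estimator of an exponential (Beskos et al., 2006; see also Dughmi et al., 2017). No polynomial approximation is needed.

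**One inequality, three families of inputs.** The lower bounds use the hybrid and adversary arguments (Bennett et al., 1997; Ambainis, 2002; Belovs, 2015), stated for Hellinger distance. We apply them to planted large entries, to swaps of entries, and to small independent shifts. A single swap may change the output distribution by much less than the allowed error, so that case needs a test which is robust on average.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(nk\beta/\varepsilon)$. Write

$$g_i=u_1-u_i,\qquad s(x)=\sqrt{(1+x)(1+\beta-x)},\qquad\theta(x)=\arcsin\sqrt{x/\beta},\qquad\theta_i=\theta(u_i).$$

Let $f(\phi)=\beta\sin^2\phi$ on $[0,\pi/2]$, extended by constants on both sides. Directly from the definitions,

$$s(u_1)=t_1\ge\dots\ge t_n\ge1,\qquad \frac{t_1}{1+g_i}\le t_i\le s(u_i),\qquad s(y)\le s(x)\sqrt{1+|x-y|}.\tag{1}$$

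**Lemma 2.1.**

(a) *For $0\le x<y\le\beta$, let $\rho(x,y)=(y-x)/\sqrt{y(\beta-x)}$. Then*
$$\frac12\rho(x,y)\le\theta(y)-\theta(x)\le\frac\pi2\rho(x,y)\le\frac\pi2\cdot\frac{1+y-x}{\sqrt{(1+y)(1+\beta-x)}}.$$

(b) *If $|\phi-\theta(x)|\le1/(5s(x))$, then $|f(\phi)-x|\le1/2$.*

(c) *If $I'\subseteq I\subseteq[0,\pi/2]$ are intervals with $|I'|\ge c|I|$, then $|f(I')|\ge c^2|f(I)|$.*

### 2.2 QUANTUM COMPUTATION

**Input Model.** An *amplitude-encoding* of $u$ is a unitary $V$ that, controlled on $|i\rangle$, prepares a state whose flag qubit accepts with probability $u_i/\beta$. The rest of the state is arbitrary. Our algorithm works with any such $V$.

The lower bounds hold for each of two stronger oracles.

- The *rotation oracle* is the amplitude-encoding that applies the real one-qubit rotation taking $|0\rangle$ to $\sin\theta_i|0\rangle+\cos\theta_i|1\rangle$.
- The *entry oracle* returns the entries of a matrix $\mathbf A\in\{0,1\}^{n\times d}$, where $u=\mathbf Az$ and $z=(\beta/d)\mathbf 1$. We take $d$ to be at least a large constant times $\beta^2k^2\log n$.

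**Complexity Measure.** A *$(k,\varepsilon)$-sampler* is an algorithm whose output is within total variation distance $\varepsilon$ of $p^{\otimes k}$ on every input. It may measure and stop adaptively. Its *cost* on an input is its expected number of queries, including controlled and inverse queries.

For the upper bound, fix $\xi=(\varepsilon/(nk\beta))^C$ for a large constant $C$, and let $L=\ln(1/\xi)$. A probability or distance is *negligible* if it is at most $\xi\cdot\mathrm{poly}(n,k,\beta,L)$, where the polynomial does not depend on $C$.

### 2.3 BASIC QUANTUM ALGORITHMS

A *coin* is a quantum algorithm with a bounded number of queries that accepts or rejects. By deferring measurements, we treat it as a unitary.

**Theorem 2.2** (Brassard et al., 2002, with standard error reduction). *Suppose a coin accepts with probability $a=\sin^2\phi$, where $\phi\in[0,\pi/2]$. With failure probability $\xi$, one can estimate $\phi$ within $\delta\le1$ by $O(L/\delta)$ uses. Given $0<a_0\le a$, one can also produce a run conditioned on acceptance by $O(L/\sqrt{a_0})$ uses.*

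The procedure $\mathsf{Estimate}(i)$ estimates $\theta_i$ with $\delta=1,\frac12,\frac14,\dots$ until the confidence interval has an image under $f$ of length at most 1. By Lemma 2.1(b), except with negligible probability, it returns $x_i\in[0,\beta]$ with $|x_i-u_i|\le1$ after $\widetilde O(s(u_i))$ queries.

The next three lemmas are proved in Appendix A.

**Lemma 2.3** (Many tosses). *Given a coin with acceptance probability $a$, one can sample $\mathrm{Bin}(K,a)$ within distance $\xi$ by $O(1+\sqrt{KL})$ uses.*

**Lemma 2.4** (Exponential coins). *Given $i$ and $x\in[0,\beta]$ with $|x-u_i|\le1$, there are coins $\mathsf{Coin}^\pm(i,x)$ that make $\widetilde O(s(x))$ queries and accept with probability within $O(\xi)$ of $e^{-3\pm(u_i-x)}$.*

**Lemma 2.5** (Threshold search). *Let $\emptyset\ne S\subseteq[n]$, $\tau\le\pi/2$ and $1/(30\beta)\le\delta\le1$. Define*
$$S^+=\{i\in S:\theta_i\ge\tau\},\qquad S^-=\{i\in S:\theta_i\ge\tau-\delta\},\qquad W=\sum_{i\in S}\big(\delta+(\tau-\theta_i)_+\big)^{-2}.$$
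*There are procedures, which do not know $W$, with the following behavior except with negligible probability.*

- *$\mathsf{FindOne}(S,\tau,\delta)$ returns an element of $S^-$ or "none", the latter only if $S^+=\emptyset$. It makes $\widetilde O(1/\delta+\sqrt W)$ queries.*
- *$\mathsf{FindAll}(S,\tau,\delta)$ returns a set $F$ with $S^+\subseteq F\subseteq S^-$. It makes $\widetilde O(1/\delta+\sqrt{W(1+|S^-|)})$ queries.*

## 3 MULTI-GIBBS SAMPLING ALGORITHM

We first give a pre-processing procedure that finds a reference entry, and then the sampler that uses it.

### 3.1 PRE-PROCESSING

A *pivot* is a pair $(i^*,x)$ such that $u_{i^*}$, $u_1$ and $x$ lie in a subinterval of $[0,\beta]$ of length at most 1. If the maximum is isolated, finding a pivot is wasteful, so the procedure detects this case and stops early.

---

**Algorithm 1** $\mathsf{Pre}$

Start with $a=0$ and $\delta=\pi/6$, and repeat:

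1. $i^*\leftarrow\mathsf{FindOne}([n],a,\delta)$.
2. If $f(a)-f(a-\delta)\ge L$ and $\mathsf{FindOne}([n]\setminus\{i^*\},a-\delta,\delta)$ returns "none", return "$i^*$ is isolated".
3. If $f(a+3\delta)-f(a-\delta)\le1$, return $(i^*,f(a))$.
4. If $\mathsf{FindOne}([n],a+2\delta,\delta)$ returns an index, set $a\leftarrow a+\delta$.
5. Set $\delta\leftarrow2\delta/3$.

---

**Theorem 3.1.** *Except with negligible probability, $\mathsf{Pre}$ makes $\widetilde O(\sqrt T)$ queries and either returns a pivot or declares index 1 isolated. It declares isolation only if $g_2\ge L$, and always does so if $g_2\ge81L$.*

### 3.2 SAMPLING

We also allow the *virtual pivot* $(0,\beta)$, with $u_0=\beta$. For it, $\mathsf{Coin}^-(0,\beta)$ is a classical coin of bias $e^{-3}$. The virtual pivot handles inputs with so many entries near $\beta$ that sampling is cheaper than finding the maximum.

The next procedure generates independent counts $N_i\sim\mathrm{Poi}(\mu_i)$, where $\mu_i=\Lambda e^{u_i-u_{i^*}}$.

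---

**Algorithm 2** $\mathsf{Counts}(i^*,x,\Lambda)$

1. For each $i\in[n]\setminus\{i^*\}$, draw a unit-rate Poisson process $\mathcal P_i$ on $(0,\infty)$, with first point $E_i$. Put $\lambda=\Lambda e^{7-x}$ and $S_\ell=\{i:\lfloor\ln(E_i/\lambda)\rfloor=\ell\}$.
2. Let $F=\bigcup_{\ell\le0}S_\ell$. For each nonempty $S_\ell$ with $1\le\ell\le\min\{\beta,x+1\}$, add to $F$ the output of $\mathsf{FindAll}(S_\ell,\theta(\ell),\theta(\ell)-\theta(\ell-1))$.
3. For each $i\in F$:
   - Set $x_i\leftarrow\mathsf{Estimate}(i)$ and $K_i=|\mathcal P_i\cap(0,\Lambda e^{6+x_i-x}]|$.
   - Form the coin that accepts when both $\mathsf{Coin}^+(i,x_i)$ and $\mathsf{Coin}^-(i^*,x)$ accept.
   - Using Lemma 2.3, let $N_i$ be its number of acceptances in $K_i$ tosses.
4. If $i^*\ne0$, draw $N_{i^*}\sim\mathrm{Poi}(\Lambda)$. Set all remaining counts to zero, and return $(N_1,\dots,N_n)$.

---

The procedure $\mathsf{Try}(i^*,x)$ runs $\mathsf{Counts}$ afresh for $\Lambda=1/n,2/n,4/n,\dots$ until $\sum_iN_i\ge k$. It then shuffles the multiset containing $N_i$ copies of each $i$, and outputs the first $k$ elements. With the virtual pivot it uses only $\Lambda\le1$, and gives up if none of these succeeds.

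---

**Algorithm 3** $\mathsf{Gibbs}(V,k,\varepsilon)$

1. Run $\mathsf{Try}(0,\beta)$. After each of its queries, advance $\mathsf{Pre}$ by one query, unless $\mathsf{Pre}$ has finished. If $\mathsf{Try}$ produces samples, output them.
2. Otherwise, finish $\mathsf{Pre}$ and output $\mathsf{Try}(i^*,x)$ for its pivot.

If $\mathsf{Pre}$ declares $i^*$ isolated at any time, stop and output $k$ copies of $i^*$. Abort if the total number of queries exceeds $\xi^{-1/2}$.

---

**Theorem 3.2.** *For $n\ge2$, $\beta\ge2$, $k\ge1$ and $\varepsilon\in(0,1/2)$, Algorithm 3 is a $(k,\varepsilon)$-sampler. Its cost on any amplitude-encoding of $u\in[0,\beta]^n$ is $\widetilde O(\mathsf C_k(u))$.*

## 4 LOWER BOUNDS

### 4.1 OPTIMALITY AROUND EVERY INPUT

Let $\mathcal N(u)$ be the set of vectors in $[0,\beta]^n$ within $\ell_\infty$-distance 2 of a permutation of $u$. Sorting does not increase $\ell_\infty$-distance. Hence each $t_i$, each $p_i$ and $\alpha$ vary by only a constant factor over $\mathcal N(u)$, and so does $\mathsf C_k$.

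**Theorem 4.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For $n\ge2$, $\beta\ge2$, $k\ge1$ and $u\in[0,\beta]^n$, every $(k,\varepsilon_0)$-sampler has cost $\widetilde\Omega(\mathsf C_k(u))$ on some input in $\mathcal N(u)$. This holds for the rotation oracle and for the entry oracle.*

### 4.2 APPLICATION: HAMILTONIANS OF BOUNDED TRACE

**Corollary 4.2.** *Let $1\le\omega\le n$. On inputs with $\|u\|_1\le\omega\beta$, Algorithm 3 has cost $\widetilde O(\sqrt{\beta k(n+\omega\beta)})$.*

*Suppose also that $\beta\ge2\ln(en)$ and $\min\{k,n\}\le\omega\beta$. Then any algorithm with error $\varepsilon_0$ on these inputs has worst-case cost $\widetilde\Omega(\sqrt{\beta k(n+\omega\beta)})$ on them, even with the rotation oracle. For $k\ge n$, the lower bound loses no logarithmic factor. For $\omega=n$, it also holds for the entry oracle.*

### 4.3 APPLICATION: THE SUBLINEAR SAMPLER

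Theorem 3.2 of SMG depends polylogarithmically on the error per sample, and its samples are independent given the pre-processing. Setting that error to $\varepsilon_0/(2k)$ would therefore give a $(k,\varepsilon_0)$-sampler. At $n=k=\beta$ it would make $\widetilde O(n^{7/4})$ queries, whereas Corollary 4.2 requires $\Omega(n^2)$.

Parts of SMG assume $\|u\|_1\le\beta$. This does not rescue the full statement. At $n\approx\beta^{1/4}$ and $k\approx\beta^{5/8}$, the claim is $\widetilde O(\beta^{7/8}\sqrt k)$, while the lower bound at trace one is $\Omega(\beta\sqrt k)$.

The faulty step is Lemma 2.4 of SMG, as stated there. It says that a fixed circuit turns an exact block-encoding of $X/c$ into an exact block-encoding of $X$, whenever $\|X\|\le1$. Apply this to a rotation that encodes the scalar $\sin\phi$. The output amplitude is a trigonometric polynomial in $\phi$ which equals $c\sin\phi$ on an interval, and hence everywhere. This is impossible for $c>1$. (The cost of approximate amplification to unit amplitude is studied in arXiv:2612.38137.)

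SMG applies the lemma with $c=\sqrt6$, to move the relevant eigenvalues next to $-1$, where the low-degree polynomial is steep. Our lower bound shows that no other implementation of this step can give the claimed sampler. The linear programming bound of SMG is derived from that sampler, so its proof fails, although we do not refute its statement.

## A PROOFS OF THE BASIC LEMMAS

*Proof of Lemma 2.1.* (a) With $\phi=\theta(x)$ and $\phi'=\theta(y)$,
$$\rho(x,y)=\sin(\phi'-\phi)\cdot\frac{\sin(\phi'+\phi)}{\sin\phi'\cos\phi}.$$
The fraction lies in $[1,2]$, because $0\le\cos\phi'\sin\phi\le\sin\phi'\cos\phi$. This gives the first two inequalities. The last follows from $g/z\le(1+g)/(1+z)$ for $g\le z$, applied with $g=y-x$ and $z\in\{y,\beta-x\}$.

(b) We may assume $\phi\in[0,\pi/2]$. We have $|f'(\theta(x))|=2\sqrt{x(\beta-x)}\le2s(x)$ and $|f''|\le2\beta\le2s(x)^2$. Taylor's theorem bounds the error by $2/5+1/25$.

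(c) The derivative $f'=\beta\sin2\phi$ is concave and nonnegative. The interval $I'$ is the image of $I$ under a contraction $\phi\mapsto(1-c')\phi_0+c'\phi$, with $\phi_0\in I$ and $c'\ge c$. At the image of $\phi$, the derivative is at least $c'f'(\phi)$. Integrating gives the claim. $\square$

*Proof of Lemma 2.3.* Write $a=\sin^2\phi$. The coin's state is a combination of orthogonal eigenvectors of its Grover iterate $G$, with eigenvalues $e^{\pm2\mathrm i\phi}$.

Prepare $|+\rangle^{\otimes K}$. Controlled on its Hamming weight $w$, apply $G^{w-\lfloor K/2\rfloor}$ to the coin's state. On either eigenvector, each of the $K$ qubits becomes $(|0\rangle+e^{\pm2\mathrm i\phi}|1\rangle)/\sqrt2$, up to a global phase. Measuring them in the Hadamard basis therefore gives $\mathrm{Bin}(K,a)$ minus signs.

Now skip the operation when $|w-K/2|>\sqrt{K\ln(4/\xi)}$. By Hoeffding's inequality, these weights have probability at most $\xi^2/8$, so the state moves by at most $\xi$. The remaining powers need $O(1+\sqrt{KL})$ controlled uses of $G^{\pm1}$. $\square$

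*Proof of Lemma 2.4.* Exchanging acceptance and rejection replaces $u_i$ by $\beta-u_i$, so we may assume $x\le\beta/2$. Let $m=(1+x)L$. Draw $K\sim\mathrm{Poi}(\beta m)$ and $B\sim\mathrm{Bin}(K,u_i/\beta)$, so that $B\sim\mathrm{Poi}(mu_i)$.

Put $Y=(1\pm1/m)^Be^{\mp x}$. Then $\mathbb EY=e^{\pm(u_i-x)}$. Since $L\le m$, we have $(1\pm1/m)^L\le1\pm L/m+L^2/m^2$, and therefore
$$\ln\mathbb EY^L\le\pm L(u_i-x)+u_iL^2/m\le2L.$$
It follows that $\mathbb E[Y\mathbf 1_{Y>e^3}]\le e^{2L-3(L-1)}=e^3\xi$.

Accept with probability $\min\{1,e^{-3}Y\}$. Reject outright if $K>3\beta m$, which has probability at most $\xi$. By Lemma 2.3, drawing $B$ takes $O(\sqrt{\beta mL})=O(Ls(x))$ queries. $\square$

*Proof of Lemma 2.5.* Let $J$ be the least positive integer with $3^{-J}\le\delta$.

**Tests.** For $j\in[J]$, test $j$ estimates $\theta_i$ within $3^{-j}/2$, and passes if the estimate is at least $\tau-3^{-j}/2$. With error $\xi$, it passes when $\theta_i\ge\tau$ and fails when $\theta_i<\tau-3^{-j}$.

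Give each test its own workspace. Let $P_j$ be the projector that runs test $j$, projects onto passing, and undoes the test. These projectors commute with each other and with measurement of the index. Put $\Pi_j=P_1\cdots P_j$. Reflecting about $\Pi_j$, or measuring it, takes $O(3^jL)$ queries.

Let $\psi_0$ be the uniform superposition over $S$ with blank workspaces, and let $a_j=\|\Pi_j\psi_0\|$, with $a_0=1$. Each index with $\theta_i\ge\tau-3^{-j}$ contributes at least $9^j/16$ to $W$. Also $|S|\le7W$ and $7\cdot9^J\xi\le1$. Hence
$$9^j|S|a_j^2\le17W\qquad(0\le j\le J).\tag{2}$$

**Nested amplification.** We build circuits for states $\psi_j$ with $\Pi_j\psi_j=\gamma_j\Pi_j\psi_0$, starting from $\gamma_0=1$. At step $j$, estimate $b_j=\|\Pi_j\psi_{j-1}\|^2=\gamma_{j-1}^2a_j^2$ within $1/(12J)$, by $O(J^2L)$ repetitions.

- If the estimate is at least $1/(6J)$, set $\psi_j=\psi_{j-1}$. Then $\gamma_j^2a_j^2\ge1/(12J)$.
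- Otherwise $b_j\le1/(4J)$, and we apply one Grover iteration for $\Pi_j$. This gives $\gamma_j=(3-4b_j)\gamma_{j-1}$.

The preparation costs satisfy $c_j\le3c_{j-1}+O(3^jL)$, so all of this takes $\widetilde O(1/\delta)$ queries.

If $m$ steps were amplified, then $\frac23 3^m\le\gamma_J\le3^m$, because $(1-\frac1{3J})^J\ge\frac23$. Let $j$ be the last step that was not amplified, or $0$ if there is none. Then $\gamma_J\ge\frac23 3^{J-j}\gamma_j$, so (2) gives
$$\kappa:=\frac{9^m}{|S|}\ge\frac{\gamma_J^2}{|S|}=\Omega\Big(\frac1{J\delta^2W}\Big).$$

Measure $\Pi_J$ on $\psi_J$, and then measure the index. This coin accepts with index $i$ with probability $\kappa'\chi_i$. Here $\kappa'=\gamma_J^2/|S|\in[4\kappa/9,\kappa]$, and $\chi_i$ is the probability that $i$ passes all tests. We have $\chi_i\ge1-J\xi$ on $S^+$ and $\chi_i\le\xi$ outside $S^-$. Thus $\chi:=\sum_i\chi_i\le|S^-|+1$.

**Extraction.** Estimate $\sqrt{\kappa'\chi}$ within $\sqrt\kappa/10$, and divide by $\sqrt\kappa$ to get $z$. This takes $\widetilde O(1/\delta+\sqrt W)$ queries.

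If $z<1/2$, then $\chi<0.81$. In that case $S^+$ is empty, and we return nothing.

Otherwise $\chi\ge0.16$ and $z^2=\Theta(\chi)$. Amplitude amplification then draws $i$ with probability $\chi_i/\chi$, using $\widetilde O(\sqrt{W/\chi})$ queries. Such a draw leaves $S^-$ with negligible probability. $\mathsf{FindOne}$ makes one draw. $\mathsf{FindAll}$ makes $\Theta(z^2L)$ draws, which miss an element of $S^+$ with negligible probability. $\square$

## B PROOF OF THE PRE-PROCESSING THEOREM

*Proof of Theorem 3.1.* Assume that all searches are correct.

**Correctness.** Steps 4 and 5 preserve the invariant $a\le\theta_1\le a+3\delta\le\pi/2$. So step 1 always finds an index with $\theta_{i^*}\ge a-\delta$, and any pair returned in step 3 is a pivot. If step 2 returns, every other index has angle below $a-\delta$. Then $i^*=1$ and $g_2\ge f(a)-f(a-\delta)\ge L$.

**Termination.** By Lemma 2.1(b), the condition in step 3 holds once $\delta\le1/(20t_1)$. Every iteration therefore has $1/\delta\le30t_1\le30\beta$. If $g_2<81L$, this gives $1/\delta=\widetilde O(t_2)$ by (1).

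Now suppose $g_2\ge81L$, and put $\Delta=\theta_1-\theta_2$. While $\delta>\Delta/6$, the interval $[a-\delta,a+3\delta]$ contains $[\theta_1-\Delta/6,\theta_1]$. By Lemma 2.1(c), its image has length at least $g_2/36>1$, so step 3 does not return.

Consider the first iteration with $\delta\le\Delta/6$, if it is reached. There $\delta\ge\Delta/9$ and $\theta_2<a-2\delta$. Hence $i^*=1$, and the search in step 2 finds nothing. Lemma 2.1(c) gives $f(a)-f(a-\delta)\ge g_2/81\ge L$, so step 2 returns. In this case, Lemma 2.1(a) gives $1/\delta\le9/\Delta\le36t_2$ throughout.

**Cost.** Every threshold used is at least $\theta_1-4\delta$. So every search has
$$W\le25\sum_i(\delta+\theta_1-\theta_i)^{-2}.$$
A term with $g_i\ge1$ is at most $16t_i^2$, by Lemma 2.1(a). Any other term is at most $\delta^{-2}=\widetilde O(t_2^2)$, and its index has $t_i\ge t_2/2$. Thus $W=\widetilde O(T)$. There are $O(\log\beta)$ iterations. $\square$

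## C PROOF OF THE UPPER BOUND

Let $T'=T+t_1^2$. We have $D\ge\alpha\ge p_1$ and $(1+g)^2\le2e^g$ for $g\ge0$. So (1) gives
$$T'D\ge p_1t_1^2\sum_i(1+g_i)^{-2}\ge t_1^2/2.\tag{3}$$

**Lemma C.1.** *Let $(i^*,x)$ be a pivot, or the virtual pivot with $\Lambda\le1$. Suppose $\mu:=\sum_{i\in[n]}\mu_i\le16(k+L)$. Then the output of $\mathsf{Counts}$ is within negligible distance of independent $\mathrm{Poi}(\mu_i)$ counts. Outside an event of negligible probability, its number of queries is bounded by a random variable of mean $\widetilde O(\sqrt{T'D}+H)$.*

*Proof.* Put $\nu_i=\lambda e^{u_i}\le e^8\mu_i$. Then $\lambda Z=\widetilde O(k)$ and $\nu_i=\widetilde O(kp_i)$.

**Distribution.** Imagine running step 3 for every $i\ne i^*$. The estimates are independent of the Poisson processes. Given accurate estimates, $K_i$ is Poisson with mean $\Lambda e^{6+x_i-x}\le\nu_i$. Up to negligible error, $N_i$ keeps each of these points with probability $e^{-6+(u_i-x_i)-(u_{i^*}-x)}$. So the counts are independent, with $N_i\sim\mathrm{Poi}(\mu_i)$.

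If $K_i>0$, then $E_i\le\nu_i$. Hence $i\in S_\ell$ for some $\ell\le u_i\le\min\{\beta,x+1\}$, and correct searches put $i$ in $F$. Restricting step 3 to $F$ therefore changes nothing.

**Cost of step 2.** Except with probability $n\xi$, all $E_i\ge\xi$. Since $\Lambda\le16(k+L)$, every nonempty group then has $\ell\ge x-2L\ge u_1-3L$. So $O(L)$ groups are searched.

Fix one of them, and let $\delta=\theta(\ell)-\theta(\ell-1)$. For both kinds of pivot, $s(x)=O(t_1)$. Lemma 2.1(a) and (1) then give $1/\delta\le2s(\ell)=\widetilde O(t_1)$.

We claim that index $i$ contributes $\widetilde O(t_i^2)$ to $W$. If $g_i\le6L+1$, its contribution is at most $\delta^{-2}=\widetilde O(t_i^2)$. Otherwise, $y=\min\{\ell,u_1\}$ satisfies $y-u_i\ge(1+g_i)/2$. Lemma 2.1(a) then gives $\theta(\ell)-\theta_i\ge\theta(y)-\theta_i\ge1/(4t_i)$.

Each index belongs to $S_\ell$ with probability at most $\zeta=\min\{1,\lambda e^{\ell+1}\}$. Let $r$ be the number of indices with $u_i\ge\ell-1$. By Lemma 2.5 and Cauchy–Schwarz, the search has mean cost
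$$\widetilde O\Big(t_1+\sqrt{\zeta T'(1+\zeta r)}\Big).$$
Since $\ell\le\beta$, we have $\zeta=\widetilde O(\alpha)$. For each of the $r$ indices, $\zeta\le\min\{1,e^2\nu_i\}=\widetilde O(q_i)$. Together with $q_1^2\le\alpha$, this gives $\zeta+\zeta^2r=\widetilde O(D)$. By (3), step 2 has mean cost $\widetilde O(\sqrt{T'D})$.

**Cost of step 3.** An index $i\in F\cap S_\ell$ has $u_i\ge\ell-1$. Thus $g_i=O(L)$ and $E_i\le e^2\nu_i$. By (1), its estimate and each use of its coin take $\widetilde O(t_i)$ queries.

Let $K_i'=|\mathcal P_i\cap(0,e^2\nu_i]|$. For $i\in F$ we have $K_i'\ge\max\{1,K_i\}$, so the work on $i$ is $\widetilde O(t_i\sqrt{K_i'})$. Because $K_i'$ is an integer,
$$\mathbb E\sqrt{K_i'}\le\min\Big\{\mathbb EK_i',\sqrt{\mathbb EK_i'}\Big\}=\widetilde O\big(\min\{kp_i,\sqrt{kp_i}\}\big).$$
The indices $i\ge2$ therefore contribute $\widetilde O(H)$.

Index 1 costs nothing if it is the pivot. If another index of $[n]$ is the pivot, then $g_2\le1$, and the term for index 1 is within a constant of the term for index 2. With the virtual pivot, $\nu_1=O(1)$, so the term is $\widetilde O(t_1)$, which (3) covers. $\square$

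*Proof of Theorem 3.2.* Conditioned on their total, independent Poisson counts with means proportional to $p$ are multinomial. Their shuffled multiset is then a sequence of independent samples from $p$. The stopping rule of $\mathsf{Try}$ depends only on the totals. So with exact counts, any output of $\mathsf{Try}$ has law $p^{\otimes k}$.

In $\mathsf{Try}$, the total mean $\mu$ starts at most $e$ and doubles each time. Once $\mu\ge8(k+L)$, the total count reaches $k$ except with probability $\xi$. Hence, outside a negligible event, there are $O(L)$ calls and Lemma C.1 applies to all of them.

**Correctness.** If $g_2<L$, then $\mathsf{Pre}$ does not declare isolation, so the interleaving does not affect the output. If $g_2\ge L$, then $p^{\otimes k}$ gives $(1,\dots,1)$ probability at least $1-kn\xi$. Both procedures produce a different output only with negligible probability, so it does not matter which finishes first.

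**Cost when $g_2\ge81L$.** The algorithm stops no later than $\mathsf{Pre}$ does, after $\widetilde O(\sqrt T)$ queries. Here $D\ge p_1\ge1/2$, so this is $\widetilde O(\mathsf C_k(u))$.

**Cost when $g_2<81L$.** Here $T'=\widetilde O(T)$, so each run of $\mathsf{Try}$ costs $\widetilde O(\mathsf C_k(u))$. Interleaving at most doubles this. If $Ze^{-\beta}\ge16(k+L)$, the first $\mathsf{Try}$ succeeds except with negligible probability, because its last value of $\Lambda$ exceeds $1/2$. Otherwise $\alpha=\widetilde\Omega(1)$, and finishing $\mathsf{Pre}$ costs $\widetilde O(\sqrt T)=\widetilde O(\sqrt{TD})$.

Finally, for large $C$, all negligible events together have probability at most $\xi^{1/2}$. Because of the query cap, they add at most 1 to the expected cost. This is absorbed, since $\mathsf C_k(u)=\widetilde\Omega(1)$ in both cases by (1) and (3). By Markov's inequality, the cap is reached with probability at most $\varepsilon/2$. The total error is at most $\varepsilon$. $\square$

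## D PROOF OF THE LOWER BOUNDS

Write $p_v$ and $Z_v$ for the Gibbs distribution and partition function of a vector $v$. The squared Hellinger distance is $h^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$. It is jointly convex and satisfies $h^2\le d_{\rm TV}\le\sqrt2\,h$. For every event $E$, it is at least $\frac12(\sqrt{P(E)}-\sqrt{P'(E)})^2$.

Suppose a $(k,\varepsilon_0)$-sampler has cost at most $Q_0$ on $\mathcal N(u)$. Stop it after $Q=\lfloor Q_0/\varepsilon_0\rfloor$ queries, and output $\perp$ if it has not finished. Let $P_v$ be the resulting output distribution on input $v$.

For the entry oracle, define $P_v$ by averaging over the matrix $\mathbf A^v_{ic}=\mathbf 1[U_{ic}\le v_i/\beta]$, where the $U_{ic}$ are independent and uniform on $[0,1]$. By Hoeffding's inequality, $\|\mathbf A^vz-v\|_\infty\le\varepsilon_0/k$ except with probability $\varepsilon_0$. Such a perturbation moves $p_v^{\otimes k}$ by at most $2\varepsilon_0$.

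Put $\eta=5\varepsilon_0$. In both models, the stopped algorithm has two properties.

- It is *safe* at every $v$: $P_v(E)\le p_v^{\otimes k}(E)+\eta$ for all $E\subseteq[n]^k$.
- It is *accurate* at every $v$ within distance 1 of a permutation of $u$: $d_{\rm TV}(P_v,p_v^{\otimes k})\le\eta$.

We will use the following consequence. If the algorithm is accurate at $v$ and safe at $v'$, and $c>0$ is a constant, then for small enough $\varepsilon_0$,
$$h^2(p_v,p_{v'})\ge c/k\quad\Longrightarrow\quad h^2(P_v,P_{v'})=\Omega(1).\tag{4}$$
Indeed, the $k$-fold products have $h^2\ge1-e^{-c}$. So some event has probability larger by $1-e^{-c}$ under $p_v^{\otimes k}$ than under $p_{v'}^{\otimes k}$. This gives $d_{\rm TV}(P_v,P_{v'})\ge1-e^{-c}-2\eta$.

**Lemma D.1.** *There are weights $w_i(v)\ge0$ with $\sum_iw_i(v)\le Q$ such that, for all $v,v'$,*
$$h^2(P_v,P_{v'})\le4\sum_i|\theta(v_i)-\theta(v_i')|\sqrt{w_i(v)w_i(v')}.$$

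*Proof.* Purify the algorithm. Let $\psi_t,\psi_t'$ be its states before query $t$ on the two inputs, and let $R_i$ project onto query index $i$. Put $w_i(v)=\sum_t\|R_i\psi_t\|^2$. The squared Hellinger distance is at most one minus the absolute inner product of the final states.

For the rotation oracle, query $t$ changes the inner product by at most
$$\sum_i|\theta(v_i)-\theta(v_i')|\,\|R_i\psi_t\|\,\|R_i\psi_t'\|.$$
Summing over $t$ and applying Cauchy–Schwarz gives the claim.

For the entry oracle, use the same $U$ for both inputs, and average the weights over $U$. Let $R_i^*$ project onto the positions of row $i$ where the two matrices differ. Query $t$ changes the inner product by at most $2\sum_i\|R_i^*\psi_t\|\|R_i^*\psi_t'\|$.

Suppose $v_i<v_i'$; the other case is symmetric. Given $\mathbf A^v$, which determines $\psi_t$, each position of row $i$ differs with probability at most $(v_i'-v_i)/(\beta-v_i)$. Given $\mathbf A^{v'}$, it differs with probability at most $(v_i'-v_i)/v_i'$. Therefore
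$$\mathbb E\,\|R_i^*\psi_t\|\|R_i^*\psi_t'\|\le\rho(v_i,v_i')\sqrt{\mathbb E\|R_i\psi_t\|^2\;\mathbb E\|R_i\psi_t'\|^2}.$$
Now apply Lemma 2.1(a), sum over $t$, and use the joint convexity of $h^2$. $\square$

**Lemma D.2** (Planted entries). *Let $B\subseteq[n]$, $1\le m\le|B|$ and $y\le\beta$. Suppose that:*

- *$v_b\le y-1$ and $\theta(y)-\theta(v_b)\le\Delta$ for all $b\in B$;*
- *$kme^y\ge Z_v/4$, and $p_v(X)\le1/2$ for every $m$-subset $X$ of $B$.*

*Let $v^X$ be $v$ with its entries on $X$ raised to $y$. If the algorithm is accurate at $v$ and safe at every $v^X$, then $Q=\Omega(\sqrt{|B|/m}/\Delta)$.*

*Proof.* Raising the entries multiplies the weight of $X$ by at least $e$. Since $p_v(X)\le1/2$, this gives $p_{v^X}(X)\ge\frac{2e}{1+e}\,p_v(X)$. Also
$$p_{v^X}(X)\ge\frac{me^y}{me^y+Z_v}\ge\frac1{5k}.$$
Hence $h^2(p_v,p_{v^X})=\Omega(1/k)$. For a uniform $X$, (4) and Lemma D.1 give
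$$\Omega(1)\le4\Delta\sqrt{Q\cdot\mathbb E\sum_{i\in X}w_i(v)}\le4\Delta Q\sqrt{m/|B|}.\qquad\square$$

**Lemma D.3** (Swaps). *There is a constant $c_0$ with the following property. Let $A,B\subseteq[n]$ be disjoint, with $|A|\le|B|$. Suppose that $v_a\ge v_b+1$ and $\theta(v_a)-\theta(v_b)\le\Delta$ for all $a\in A$ and $b\in B$. Put $p_*=\min_{a\in A}p_v(a)$ and $q=\min\{1,kp_*\}$.*

*If $q|A|\ge c_0$ and the algorithm is accurate at all permutations of $v$, then $Q=\Omega(q\sqrt{|A||B|}/\Delta)$.*

*Proof.* Note that $p_*\le1/|A|\le1/c_0$. Let $k'=\min\{k,\lfloor1/(10p_*)\rfloor\}$ and $q'=k'p_*\in[q/20,1/10]$. Let $Y$ be the set of the first $k'$ outputs, which is empty on output $\perp$. For a permutation $\sigma$, let $\sigma v$ have the entry $v_j$ at position $\sigma(j)$.

Under exact sampling from $\sigma v$, each position of $\sigma(A)$ lies in $Y$ with probability at least $1-e^{-q'}\ge0.95q'$. Each position of $\sigma(B)$ does so with probability at most $q'/e\le0.37q'$. These events are pairwise negatively correlated. So for large $c_0$ and small $\eta$, Chebyshev's inequality shows that the event
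$$|Y\cap\sigma(A)|\ge0.9q'|A|\quad\text{and}\quad|Y\cap\sigma(B)|\le0.4q'|B|-1\tag{5}$$
has $P_{\sigma v}$-probability at least $0.98$.

Draw $\sigma$, $a\in A$ and $b\in B$ uniformly, and let $\sigma'=\sigma\circ(a\,b)$. The triple $(\sigma',a,b)$ is also uniform, and $\sigma'(b)=\sigma(a)$. Consider the test
$$E=\big\{\sigma'(b)\in Y\ \text{ and }\ |Y\cap\sigma'(B)|\le0.4q'|B|\big\}.$$
Fixing $\sigma'$ and averaging over $b$ gives $\mathbb EP_{\sigma'v}(E)\le0.4q'$, whatever errors the algorithm makes.

On the other hand, $E$ holds whenever (5) holds and $\sigma(a)\in Y$, because $\sigma'(B)\subseteq\sigma(B)\cup\{\sigma(a)\}$. Fixing $\sigma$ and averaging over $a$ gives $\mathbb EP_{\sigma v}(E)\ge0.88q'$. By the triangle inequality in $L^2$,
$$\mathbb E\,h^2(P_{\sigma v},P_{\sigma'v})\ge\tfrac12\big(\sqrt{0.88q'}-\sqrt{0.4q'}\big)^2=\Omega(q).$$

The two inputs differ only at $\sigma(a)=\sigma'(b)$ and at $\sigma(b)=\sigma'(a)$. At the first position, $\mathbb Ew_{\sigma(a)}(\sigma v)\le Q/|A|$ and $\mathbb Ew_{\sigma'(b)}(\sigma'v)\le Q/|B|$. The second position is symmetric. By Lemma D.1 and Cauchy–Schwarz, $\mathbb E\,h^2\le8\Delta Q/\sqrt{|A||B|}$. $\square$

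**Lemma D.4** (Small shifts). *Let $I=\{i:1/k\le p_v(i)\le1/2\}$. If the algorithm is accurate at all inputs within distance $1/2$ of $v$, then $Q=\Omega\big(\sum_{i\in I}s(v_i)\sqrt{kp_v(i)}\big)$.*

*Proof.* For $i\in I$, put $\eta_i=1/(4\sqrt{kp_v(i)})\le1/4$. If $v_i\le\beta/2$, give coordinate $i$ the two values $v_i+\frac14$ and $v_i+\frac14+\eta_i$. Otherwise use the same shifts downward. This defines a cube of inputs within distance $1/2$ of $v$. By Lemma 2.1(a), the two angles of coordinate $i$ differ by at most $2\pi\eta_i/s(v_i)$.

Along an edge in direction $i$, the probability $\hat p$ of index $i$ satisfies $\hat p\ge p_v(i)/e$ and $1-\hat p\ge1/(2e)$. The derivative of $\sqrt{\hat p}$ in that coordinate is $\frac12\sqrt{\hat p}(1-\hat p)$. So the Gibbs distributions at the two ends have $h^2=\Omega(p_v(i)\eta_i^2)=\Omega(1/k)$.

Apply (4) and Lemma D.1 to each such edge, and then the AM–GM inequality. The average of $w_i$ over the cube is therefore $\Omega(s(v_i)/\eta_i)$. These averages sum to at most $Q$. $\square$

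*Proof of Theorem 4.1.* By Cauchy–Schwarz, the terms of $H$ with $kp_i<1$ sum to at most $\sqrt{TD}$. Lemma D.4 at $v=u$ bounds the other terms, since $t_i\le s(u_i)$ and $p_i\le1/2$ for $i\ge2$. It remains to show $Q=\widetilde\Omega(\sqrt{TD})$.

Choose $j\ge2$ to maximize $(j-1)t_j^2$. Summing the harmonic series gives $(j-1)t_j^2\ge T/\ln(en)$. Together with (1), this shows that
$$(j'-1)t_{j'}^2=\widetilde\Omega(T)\quad\text{if }j'=j,\text{ or if }j'>j\text{ and }g_{j'}\le\ln(2nk).\tag{6}$$
Also, for $x,y\in[0,\beta]$, Lemma 2.1(a) gives
$$\theta(y)-\theta(x)=\widetilde O(1/t_{j'})\quad\text{if }u_1\le y\le u_1+\ln(en)\text{ and }u_{j'}-1\le x\le u_{j'}.\tag{7}$$

**The term $\alpha$.** Put
$$v_i=\min\{u_i,\beta-1\},\qquad y=\min\{\beta,u_1+\ln(en)\},\qquad m=\max\Big\{1,\Big\lfloor\frac{Z_v}{2ke^y}\Big\rfloor\Big\}.$$
Then $v_i\le y-1$ for all $i$, and $kme^y\ge Z_v/4$. Let $j'=\max\{j,m+1\}$ and $B=\{2,\dots,j'\}$.

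If $m=1$, then $j'=j$, and each element of $B$ has probability at most $1/2$.

If $m\ge2$, then $y=\beta$, since otherwise $Z_v\le e^y$. So $me^\beta\le Z_v/(2k)\le Z/(2k)$. This implies $m\le n/2$, $m\le1/\alpha$, and $p_v(X)\le1/2$ for every $m$-set $X$. It also implies $Z\le Z/2+ne^{u_{m+1}}$, and hence $g_{m+1}\le\ln(2n)$.

In both cases, Lemma D.2 with (6) and (7) gives $Q=\widetilde\Omega(\sqrt{T/m})=\widetilde\Omega(\sqrt{T\alpha})$.

**The terms $q_i^2$.** Choose $r$ to maximize $rq_r^2$, so that $\sum_iq_i^2\le rq_r^2\ln(en)$. If $rq_r\le3e^2c_0$, this sum is $\widetilde O(q_r)=\widetilde O(\alpha)$, and we are done.

Otherwise $p_r\ge1/(nk)$, so $g_r\le\ln(nk)$. Put
$$j'=\max\{j,r\},\qquad A=\{1,\dots,\lfloor r/2\rfloor\},\qquad B=\{\lfloor r/2\rfloor+1,\dots,j'\},\qquad x=u_{\lfloor r/2\rfloor}.$$
If $x\ge1$, replace each entry $u_b$ on $B$ by $\min\{u_b,x-1\}$. If $x<1$, replace each entry $u_a$ on $A$ by $\max\{u_a,x+1\}$.

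The resulting vector $v\in[0,\beta]^n$ is within distance 1 of $u$. It satisfies Lemma D.3 with $q\ge q_r/e^2$, $|A|\ge r/3$ and $|B|\ge j'/2$. By (6) and (7),
$$Q=\widetilde\Omega\big(q_r\sqrt{rT}\big)=\widetilde\Omega\Big(\sqrt{T\textstyle\sum_iq_i^2}\Big).$$
Since $Q_0\ge\varepsilon_0Q$, the theorem follows. $\square$

*Proof of Corollary 4.2.* We have $D\le1+k$ and $H\le\sqrt{kT}$. By (1), $T\le\sum_is(u_i)^2\le(1+\beta)(n+\|u\|_1)$. Theorem 3.2 now gives the upper bound.

For the lower bound, let $Q_0$ be the worst-case cost on the promised inputs, and stop the algorithm as before. It is then accurate, and hence safe, at all of them.

Put $x=\omega\beta/(2n)$ and $\ell=\ln(en)$; both are at most $\beta/2$. The target is $\widetilde\Omega(s(x)\sqrt{nk})$, and Lemma 2.1(a) gives $\theta(x+\ell)-\theta(x)=O(\ell/s(x))$. Start from the constant vector $x\mathbf 1$, whose norm is $\omega\beta/2$, and let $r=\lfloor k/(2\ell)\rfloor$.

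- If $k\ge n$, Lemma D.4 gives $Q=\Omega(s(x)\sqrt{nk})$. Its inputs add at most $n/2\le\omega\beta/2$ to the norm.
- If $k<n$ and $r\ge c_0$, raise $r$ entries by $\ell$. This adds at most $k/2\le\omega\beta/2$ to the norm. Each raised entry has probability at least $1/(2r)\ge1/k$. Lemma D.3, with $A$ the raised entries and $B$ the rest, gives $Q=\Omega(s(x)\sqrt{rn}/\ell)$.
- If $k<n$ and $r<c_0$, then $k=O(\ell)$. Lemma D.2 with $B=[n]$, $m=1$ and $y=x+\ell$ gives $Q=\Omega(s(x)\sqrt n/\ell)$. Its inputs add $\ell\le\omega\beta/2$ to the norm.

All the inputs used satisfy the promise. For $\omega=n$ the promise is vacuous, so the same argument applies to the entry oracle. $\square$
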